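# An Asymptotically Optimal Distributed Newton Method over Unreliable Networks under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton-type methods in which $m$ clients send $O(d)$ numbers per round to a server, each uplink packet is lost independently with probability $p\in(0,1)$, and the local Hessians lie within a factor $1\pm\epsilon$ of the global one. The contraction factor stated for RED-New in this setting exceeds $4p$ per two rounds, so it is vacuous for $p\ge1/4$. We propose **MEM-New** (Approximate **New**ton with Server **Mem**ory). On quadratics it converges to the exact minimizer with high probability, at a factor per round that tends to
$$\max\{\rho,p\},\qquad \rho=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}},$$
as $m\to\infty$ with the other parameters fixed. In the same limit, $\rho$ is the best factor on a reliable network, so loss rates up to $\rho$ cost nothing. The same rates hold locally for twice continuously differentiable objectives.

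When each message is lost as a whole, we prove a matching lower bound in high dimension for all protocols with $d^{1+o(1)}$-bit messages. The optimal convergence exponent is $(1+o(1))\min\{\log(1/\rho),\log(m/\epsilon)/\tau\}$ as $m/\epsilon\to\infty$, with $p$ fixed and $\epsilon$ bounded away from 1. Here $\tau$ is an explicit mean waiting time. For $\epsilon\le1/4$, the formula is correct up to absolute constants for every $m\ge2$ and every $p$.

## 1 Introduction

Distributed machine learning (DML) asks a server and $m\ge2$ clients to solve
$$\min_{w\in\mathbb R^d} f(w):=\frac1m\sum_{i=1}^m f_i(w),\tag{1}$$
where only client $i$ knows $f_i$. When the clients hold statistically similar data, each local Hessian is a good preconditioner for $f$. Approximate Newton methods exploit this to converge at a rate independent of the condition number while transmitting only vectors.

A lossy uplink creates two obstacles for these methods.

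- **Missing gradients move the fixed point.** Local gradients need not vanish at the minimizer. Averaging those that arrive leaves an error that does not shrink.
- **Old gradients slow the iteration.** Waiting for every client costs about $\log m/\log(1/p)$ rounds per exchange. Reusing stored gradients avoids the wait, but introduces delays that interfere with momentum.

Wen, Liu, and Xu (2024) formulated this problem and proposed RED-New, which rescales the received packets by their empirical arrival rate. Their main theorem states that on quadratics, with probability $1-\delta$, an iteration of two rounds contracts the error by
$$\beta=\frac{\epsilon}{\sqrt m(1+\epsilon)}+\frac{C_{\gamma,p}}{\delta(1-\epsilon)}+\frac{C_{\gamma,p}}{\delta^2(1-\epsilon)(1-\gamma)},\qquad C_{\gamma,p}=2p+\frac{\gamma}{1-\gamma},\tag{2}$$
where $\gamma=\sqrt{2\log(1/\delta)/(m(1-p))}$. This factor exceeds $4p$ however similar the Hessians are. Moreover, the first obstacle prevents (2) from holding in general (Section 3.1). We therefore ask: *what is the best rate a distributed Newton method can attain under packet loss, and how much loss can it absorb without slowing down?*

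Our contributions, all under Hessian similarity and independent losses, are as follows.

- We propose **MEM-New**, which sends two vectors per client per round and does not need to know $p$. On quadratics, for every $\epsilon,p\in(0,1)$, it converges at any factor above $\max\{\rho,p\}$ once $m$ is large enough. The bound holds for all iterations simultaneously (Theorem 1).
- A simpler mode of the method handles every $m\ge2$ when $\epsilon<1/3$ and messages are lost as a whole (Theorem 2). Both guarantees extend locally to general smooth objectives (Theorem 3).
- For whole-message losses we prove a lower bound that allows arbitrary computation and arbitrary messages of $d^{1+o(1)}$ bits (Theorem 4). It determines the optimal dimension-free exponent, including its leading constant, as $m/\epsilon\to\infty$ with $p$ fixed and $\epsilon$ bounded away from 1 (Corollary 1).

| Guarantee on quadratics | Factor per round as $m\to\infty$ |
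|---|---|
| GIANT, reliable network only | $\epsilon$ |
| RED-New, as stated in (2) | at least $2\sqrt p$ |
| Optimal reliable method, retransmitting until all messages arrive | $1$ |
| Any root-mean-square guarantee (Remark 3) | at least $\sqrt p$ |
| **MEM-New** | $\max\{\rho,p\}$ |
| **Lower bound** | $\max\{\rho,p\}$ |

*Table 1: Rates when each message is lost as a whole.*

Section 2 reviews earlier work, Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. Proofs are in the appendix.

## 2 Related Work

### 2.1 Distributed Second-order Methods

DANE (Shamir, Srebro, and Zhang 2014) and GIANT (Wang et al. 2018) average local Newton steps. On a reliable network, GIANT contracts by $\epsilon^2+\epsilon/\sqrt m$ per two rounds. Yuan and Li (2020) add momentum to DANE, and Dereziński et al. (2020) reduce the bias of the averaged inverse. FedNL (Safaryan et al. 2022) and C2EDEN (Liu et al. 2023) instead assemble the Hessian at the server and obtain local superlinear rates. They need an accurate initial Hessian estimate or about $d$ preliminary rounds, whereas we study rates that are uniform in $d$.

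Arjevani and Shamir (2015) prove round lower bounds for reliable networks under a span restriction on the algorithm. One of our two hard instances is a version of their chain. To handle arbitrary messages we use the pointer-chasing scheme of Nisan and Wigderson (1993), with rotations as pointers.

### 2.2 DML over Unreliable Networks

First-order methods with dropped messages are analyzed by Yu et al. (2019) and Donato Ridgley, Freeman, and Lynch (2023). Magnússon, Shokri-Ghadikolaei, and Li (2019) study retransmission. Bof et al. (2017) prove local convergence of a lossy Newton–Raphson consensus method that transmits matrices. Islamov et al. (2022) let all clients skip a gradient together. Their local mean-square factor is at least $1-3(1-p)/8$ when the skipping probability is $p$.

Client sampling under Hessian similarity is closely related. Khaled and Jin (2022), Lin et al. (2023), and Wang (2026) give complexity bounds up to constant or logarithmic factors, with participation controlled by the algorithm. Wang also spreads the links of a chain over many clients to obtain lower bounds for zero-respecting methods. These results do not identify the optimal contraction factor under random loss or a threshold below which loss is free.

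The components of our algorithm have known origins.

- The scaled table estimator is that of SAGA (Defazio, Bach, and Lacoste-Julien 2014) and FedVARP (Jhunjhunwala et al. 2022). It is applied packet by packet, as in RED-New.
- The unscaled table follows Finito (Defazio, Domke, and Caetano 2014) and MIFA (Gu et al. 2021).
- Taking a local step from an averaged point and an averaged gradient resembles Network-DANE (Li et al. 2020).
- The momentum is a stationary Chebyshev iteration (Golub and Varga 1961).

Our analysis uses fractional moments, a standard tool for disordered systems (Aizenman and Molchanov 1993).

## 3 Algorithm Description

### 3.1 Problem Description

**Model of packet loss.** In each round the server broadcasts reliably and every client sends one message. The message is divided along its coordinates into $s$ packets, with coordinate projections $\Pi_1,\dots,\Pi_s$. Each packet is lost with probability $p\in(0,1)$, independently across clients, packets and rounds. We write $q=1-p$.

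The case $s=1$ describes messages that are lost as a whole. Erasure coding reduces the general case to this one. For example, with $2s-1$ coded packets, any $s$ of which determine the message, the failure probability is at most $p$ whenever $p\le1/2$.

**Why rescaling is not enough.** Let $d=1$ and $f_i(w)=\frac1{2l}\sum_{j=1}^l(w-b_{ij})^2$, with independent Gaussian $b_{ij}$. Every local Hessian equals 1, for any sample size $l$.

Suppose that some but not all gradients arrive, and that at least one direction arrives. RED-New then moves to the sample mean of the clients whose gradients arrived. Almost surely this is not the minimizer $w^*$. So RED-New, started at $w^*$, leaves it with probability at least $(1-p^m-q^m)(1-p^m)$, which tends to 1 as $m\to\infty$. This rules out both (2) and its linear-quadratic extension, so the algorithm itself must change.

### 3.2 MEM-New Algorithm

The server maintains a pair $z^t=(w^t,g^t)$, consisting of a model and a gradient estimate. It also keeps a table whose entry $Y_i^t$ holds the latest packets received from client $i$. Write $\bar Y^t=\frac1m\sum_iY_i^t$.

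> **Algorithm 1: MEM-New**
>
> **Initialization.** The clients repeat $\nabla f_i(w^0)$ until all packets have arrived. Set $Y_i^0=(w^0,\nabla f_i(w^0))$ and $z^{-1}=z^0=\bar Y^0$.
>
> **For** $t=0,1,\dots$
>
> 1. The server broadcasts $z^t=(w^t,g^t)$.
> 2. Client $i$ computes $x_i^t=w^t-[\nabla^2f_i(w^t)]^{-1}g^t$ and sends $y_i^t=(x_i^t,\nabla f_i(x_i^t))$.
> 3. Let $S_b^t$ be the set of clients whose $b$-th packet arrives. The server forms $Y^{t+1}$ by overwriting $\Pi_bY_i^t$ with $\Pi_by_i^t$ for $i\in S_b^t$.
> 4. In **accelerated mode**, the server sets
> $$\hat y^t=\bar Y^t+\sum_{b=1}^s\frac1{|S_b^t|}\sum_{i\in S_b^t}\Pi_b(y_i^t-Y_i^t),\qquad z^{t+1}=(1-\rho^2)\hat y^t+\rho^2z^{t-1},$$
> omitting terms with $S_b^t=\emptyset$. In **plain mode**, it sets $z^{t+1}=\bar Y^{t+1}$.

The server rescales increments, which vanish at the solution, rather than gradients, which do not. A round carries twice as many numbers as a round of RED-New.

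Initialization takes more than $n$ rounds with probability at most $msp^n$. Theorems 1–3 count rounds from its end.

## 4 Convergence Analysis

Let $w^*$ be the minimizer, $H=\nabla^2f(w^*)$, $H_i=\nabla^2f_i(w^*)$, and $\|x\|_H=\sqrt{x^\top Hx}$. Logarithms are natural.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable near $w^*$, and $H\succ0$.*

**Assumption 2.** *For some $\epsilon\in(0,1)$ and all $i$, $(1-\epsilon)H\preceq H_i\preceq(1+\epsilon)H$.*

*Remark 1.* Assumption 2 is the property that the analyses of GIANT and RED-New derive from their sample-size conditions. We need it only at $w^*$. We assume nothing about the size of the local gradients.

Put
$$\rho=\rho(\epsilon)=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}},\qquad a=\frac{2\epsilon}{1-\epsilon},\qquad L=\log\frac1p .$$
We measure pairs, and operators on pairs, in the Euclidean norm
$$|(u,g)|^2=\epsilon^2\|u\|_H^2+\|u-H^{-1}g\|_H^2 .$$
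Let $\chi=\sum_b|\Pi_b|$. Then $\chi=1$ if $s=1$. In general $1\le\chi\le3s\sqrt\kappa/\epsilon$, where $\kappa$ is the condition number of $H$.

To define the waiting time $\tau$, take $s=1$ and divide the rounds into *phases*. The first phase awaits all $m$ clients. A phase ends as soon as every awaited client has been heard during it. Its *last set* consists of the awaited clients that are first heard in its final round. If the last set is a single client, that client is excused and the next phase awaits the other $m-1$. Otherwise the next phase awaits all $m$. Let $N(t)$ be the number of phases completed in $t$ rounds.

**Lemma 1.** *Let $\tau_n=\sum_{t\ge0}(1-(1-p^t)^n)$ and $\alpha_n=\sum_{t\ge0}nqp^t(1-p^t)^{n-1}$. Then $N(t)/t\to1/\tau$ almost surely, where*
$$\tau=\frac{\alpha_m\tau_{m-1}+(1-\alpha_{m-1})\tau_m}{\alpha_m+1-\alpha_{m-1}},\qquad \frac{\log m}{L}\le\tau\le\frac{1+\log m}{L}+1 .$$

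For example, $\tau=1/q$ when $m=2$. The quantity that governs the rate is
$$\Lambda=\min\Big\{\log\frac1\rho,\ \frac{\log(m/\epsilon)}{\tau}\Big\}.\tag{3}$$

We say that a method *attains exponent* $\lambda$ if the following holds for each $\lambda'\in(0,\lambda)$. There are $C\ge1$ and $\gamma\in(0,1]$, depending only on $(\epsilon,p,m,\chi,\lambda')$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|w^t-w^*\|_H\le(C/\delta)^{1/\gamma}e^{-\lambda't}\|w^0-w^*\|_H\quad\text{for all }t\ge0.\tag{4}$$
The failure probability thus adds $O(\log(1/\delta))$ rounds and does not affect the rate.

### 4.1 Quadratic Objectives

**Theorem 1.** *Let the $f_i$ be quadratic and satisfy Assumptions 1 and 2. Run MEM-New in accelerated mode from any $w^0$.*

*(a) Let $\max\{\rho,p\}<r<1$, and choose $\theta\in[1/2,1)$ with $p^\theta<r$. If*
$$m^{1-\theta}\ge\frac{46\,\chi\,\epsilon\sqrt{p/q}}{(1-\epsilon)^{3/2}(r-\rho)^2(r-p^\theta)},$$
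*then, with $C$ depending only on $\epsilon$ and $r$,*
$$\mathbb E\sup_{t\ge0}r^{-t}\|w^t-w^*\|_H\le C\|w^0-w^*\|_H .$$
*In particular, the method attains exponent $\log(1/r)$.*

*(b) For each $p\in(0,1)$ and $\epsilon_0<1$ there is $c=c(p,\epsilon_0)$ with the following property. If $\epsilon\le\epsilon_0$, $m\ge8$, and $\zeta:=c\log(\chi\log m)/\log m\le1/2$, then the method attains exponent $(1-\zeta)\Lambda$.*

*Remark 2.* For $\epsilon=0.8$ we have $\rho=1/2$. With sufficiently many clients, a 40% loss rate then changes the contraction factor by an arbitrarily small amount. For $s=1$, nothing in Theorem 1 depends on $d$ or $\kappa$.

*Remark 3.* A second-moment analysis cannot give Theorem 1. A client that holds the sign of the solution is silent for $t$ rounds with probability $p^t$. Hence the worst-case root-mean-square error of any protocol is $\Omega(p^{t/2})$.

The plain mode needs no lower bound on $m$.

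**Theorem 2.** *Let the $f_i$ be quadratic and satisfy Assumptions 1 and 2 with $\epsilon<1/3$. Let $s=1$. For every $m\ge2$ and $p\in(0,1)$, the plain mode attains exponent*
$$\lambda_{\rm pl}=\max\Big\{\frac{\log(1/a)}{\tau},\ \log\frac1{p+qa}\Big\}.$$
*If $\epsilon\le1/4$, then $\lambda_{\rm pl}\ge\Lambda/36$.*

For special data distributions, bias-corrected local inverses can contract faster than $\rho$ on a reliable network. Such gains also survive packet loss.

**Proposition 1.** *Let the $f_i$ be quadratic, with $H\succ0$ and $0\preceq H_i\preceq B_0H$, and let $s=1$. Suppose client $i$ holds a fixed matrix $P_i$, where*
$$\|H^{1/2}P_iH^{1/2}\|\le B_0,\qquad \Big\|I-\frac1m\sum_iH^{1/2}P_iH^{1/2}\Big\|\le\beta_0<1 .$$
*For every $r\in(\max\{\sqrt{\beta_0},p\},1)$ and $m\ge m_0(B_0,\beta_0,p,r)$, a method sending three vectors per client per round satisfies the expectation bound of Theorem 1(a), with $C=C(B_0,\beta_0,p,r)$.*

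Thus a reliable two-round factor $\beta_0$ becomes $\max\{\beta_0,p^2\}+o(1)$ under loss. In (2), by contrast, a term of order $p/\delta^2$ is added to it.

### 4.2 General Smooth Objectives

Define
$$\omega(h)=\max_i\sup_{\|w-w^*\|_H\le h}\big\|H^{-1/2}(\nabla^2f_i(w)-H_i)H^{-1/2}\big\|.$$
By Assumption 1, $\omega(h)\to0$ as $h\to0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $f_i$ not necessarily quadratic. Let the mode and parameters be as in Theorem 1 or 2, and let $\lambda'>0$ be smaller than the exponent stated there. There are $c_0,C,\gamma>0$, depending only on $(\epsilon,p,m,\chi,\lambda')$, such that (4) holds with probability at least $1-\delta$ whenever*
$$\omega(h)\le c_0\qquad\text{and}\qquad\|w^0-w^*\|_H\le(\delta/C)^{1/\gamma}h .$$

If the local Hessians are $L_2$-Lipschitz, one may take $h=c_0\sigma_{\min}(H)^{3/2}/L_2$.

### 4.3 Optimality

In this subsection $s=1$. A *protocol* runs for $T$ rounds, after which the server, which holds no data, outputs $\hat w$. Each uplink message has at most $B(d)$ bits. Broadcasts, computation and randomization are unrestricted. All parties may even know the loss pattern in advance, but the instance is fixed independently of it.

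Since messages are finite, we consider *bounded instances*. These are quadratics satisfying Assumption 2 with
$$w^0=0,\qquad \|\nabla f(0)\|=1,\qquad \|\nabla f_i(0)\|\le d,\qquad I/d\preceq H\preceq dI .$$
Let $\epsilon_m=\epsilon$ for even $m$, and $\epsilon_m=\epsilon(m-1)^2/(m(m+1))$ for odd $m$.

**Theorem 4.** *Fix $m\ge2$, $\epsilon\in(0,1)$, $p\in[0,1)$, $T\ge1$, $\delta>0$, and $B(d)\le d^{1+o(1)}$. For all sufficiently large $d$ and every protocol, each of the following holds on some bounded instance with probability at least $1-\delta$:*
$$\text{(a)}\ \ \frac{\|\hat w-w^*\|_H}{\|w^*\|_H}\ge\frac{1-\epsilon}2\,\rho(\epsilon_m)^{T+1};\qquad\quad \text{(b)}\ \ \frac{\|\hat w-w^*\|_H}{\|w^*\|_H}\ge\frac{1-\epsilon}2\Big(\frac{\epsilon}{3m}\Big)^{N(T)+1}.$$

Define the *optimal exponent* $\Lambda^*(\epsilon,p,m)$ as the supremum of all $\lambda$ with the following property. For every large $T$ there are protocols, one for each large $d$, with $B(d)\le d^{1+o(1)}$, that reach relative error $e^{-\lambda T}$ with probability at least $1/2$ on every bounded instance.

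**Corollary 1.** *Let $s=1$ and $p\in(0,1)$.*

*(a) If $p$ and $\epsilon_0<1$ are fixed and $\epsilon\le\epsilon_0$, then $\Lambda^*/\Lambda\to1$ as $m/\epsilon\to\infty$. In particular,*
$$\lim_{m\to\infty}e^{-\Lambda^*}=\max\{\rho,p\}\ \text{ for fixed }\epsilon,\qquad \lim_{\epsilon\to0}\frac{\Lambda^*}{\log(1/\epsilon)}=\frac1\tau\ \text{ for fixed }m .$$
*MEM-New attains $(1-o(1))\Lambda^*$ if it uses the accelerated mode when $m\ge\log(1/\epsilon)$ and the plain mode otherwise.*

*(b) For all $m\ge2$, $p\in(0,1)$ and $\epsilon\le1/4$, we have $\Lambda/36\le\Lambda^*\le2\Lambda$.*

## 5 Conclusions

With similar local Hessians and many clients, independent message loss is free up to the threshold $p=\rho(\epsilon)$. Above it, the optimal contraction factor is $p$ itself. MEM-New attains both regimes without knowing $p$.

The results are theoretical, and the sufficient number of clients in Theorem 1 is conservative. The lower bound concerns whole-message losses and worst-case instances under Assumption 2. It does not exclude faster rates for particular data distributions, or once enough rounds have passed to transmit the Hessians. Determining $\Lambda^*$ exactly for fixed $m$ and $\epsilon$ remains open.

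## Appendix A: Preliminaries

**Proof of Lemma 1.** A phase awaiting $n$ clients lasts as long as the maximum of $n$ independent geometric variables. This maximum has mean $\tau_n$ and is attained uniquely with probability $\alpha_n$.

The number of awaited clients is therefore a Markov chain on $\{m-1,m\}$ that moves from $n$ to $m-1$ with probability $\alpha_n$. Since $\alpha_m>0$, it has a unique stationary law, with weights proportional to $\alpha_m$ and $1-\alpha_{m-1}$. The law of large numbers for Markov renewal processes gives the limit.

A geometric waiting time is the ceiling of an exponential variable of rate $L$. Hence $0\le\tau_n-L^{-1}\sum_{k\le n}1/k\le1$. The bounds follow from $\tau_{m-1}\le\tau\le\tau_m$. ∎

**Normalization.** In Appendices A–D we subtract $\nabla f_i(w^*)^\top w$ from each $f_i$. This shifts $y_i^t$ and $Y_i^t$ by the same constant. The constants sum to zero, so $z^t$ is unchanged.

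We then change variables so that $w^*=0$ and $H=I$, transforming the $\Pi_b$ accordingly. Now
$$\frac1m\sum_iH_i=I,\qquad\|H_i-I\|\le\epsilon,\qquad|(u,g)|^2=\epsilon^2\|u\|^2+\|u-g\|^2 .$$
In these coordinates $\epsilon\|z\|/\sqrt3\le|z|\le\sqrt3\|z\|$ and $\|\Pi_b\|\le\sqrt\kappa$. This gives the stated bound on $\chi$.

The *state* $X^t$ is $(z^t,z^{t-1},Y_1^t,\dots,Y_m^t)$ in accelerated mode and $(Y_1^t,\dots,Y_m^t)$ in plain mode. Its norm $\|X^t\|$ is the largest $|\cdot|$-norm of a component. For quadratics, the state evolves linearly given the losses, and
$$\|w^t\|\le|z^t|/\epsilon\le\|X^t\|/\epsilon,\qquad\|X^0\|\le\sqrt2\,\epsilon\|w^0\|.\tag{5}$$

For each $\lambda'$ below the exponent claimed in Theorem 1 or 2, we will find $C\ge1$ and $\gamma\in(0,1]$ such that, from *every* initial state,
$$\mathbb E\|X^t\|^\gamma\le Ce^{-\gamma\lambda't}\|X^0\|^\gamma.\tag{6}$$
To deduce (4), apply (6) with a slightly larger $\lambda'$, sum over $t$, and use Markov's inequality and (5).

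For quadratics, $y_i^t=M_iz^t$, where $M_i(u,g)=(u-H_i^{-1}g,\ H_iu-g)$. Put $M=\frac1m\sum_iM_i$, and define
$$Q_{-1}=0,\qquad Q_0=I,\qquad Q_{k+1}=(1-\rho^2)MQ_k+\rho^2Q_{k-1}.$$

**Lemma 2.** *We have $M_i^2=0$ and $|M_i|\le a$. Moreover, $|Q_k|\le A(k+1)\rho^k$, where $A=2\sqrt{(1+\epsilon)/(1-\epsilon)}$.*

*Proof.* We have $M_iz=(x,H_ix)$ with $x=H_i^{-1}((H_i-I)u+(u-g))$, and $M_i$ annihilates such pairs. Also $\|x\|\le\sqrt2|z|/(1-\epsilon)$ and $|(x,H_ix)|\le\sqrt2\epsilon\|x\|$. This proves the first two claims.

Let $P=\frac1m\sum_iH_i^{-1}$. Then $M(u,g)=(u-Pg,u-g)$, so
$$M^2(u,g)=((I-P)u,(I-P)g).$$
For $|x|\le\epsilon$ we have $1-x\le(1+x)^{-1}\le(1-x)/(1-\epsilon^2)$. Apply this to $H_i-I$ and average over $i$ to get
$$0\preceq P-I\preceq\sigma^2I,\qquad\sigma=\frac{\epsilon}{\sqrt{1-\epsilon^2}}=\frac{2\rho}{1-\rho^2}.$$

Over the complex numbers, put $Z=M/(\mathrm i\sigma)$. Then $|Z|\le a/\sigma=A$. The operator $Z^2$ applies the same symmetric matrix to both components. It is therefore self-adjoint for $|\cdot|$, with spectrum in $[0,1]$.

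The recurrence gives $Q_k=(\mathrm i\rho)^kC_k(Z)$, where $C_k(\cos\phi)=\sin((k+1)\phi)/\sin\phi$ is the Chebyshev polynomial of the second kind. For even $k$, $C_k(x)$ is a polynomial in $x^2$ bounded by $k+1$ on $[-1,1]$. For odd $k$, the same is true of $C_k(x)/x=2\sin((k+1)\phi)/\sin2\phi$. The bound on $Q_k$ follows. ∎

**Lemma 3.** *Let $v_1,\dots,v_m$ be fixed vectors in a Euclidean space, with mean $\bar v$. Let $S$ contain each index independently with probability $q$. Let $\hat v$ be the mean over $S$, or $0$ if $S=\emptyset$. Then*
$$\mathbb E|\hat v-\bar v|^2\le\frac{\nu^2}{m^2}\sum_i|v_i|^2,\qquad\nu=2\sqrt{p/q}.$$

*Proof.* Put $V=\frac1m\sum_i|v_i|^2$. Given $|S|=k\ge1$, the variance formula for sampling without replacement bounds the mean squared error by $\frac{m-k}{k(m-1)}V$. For $k=0$ the squared error is at most $V$. Both bounds are at most $\frac{4(m-k)}{m(k+1)}V$. Finally,
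$$\mathbb E\frac{m-|S|}{|S|+1}=\sum_{k<m}\binom m{k+1}q^kp^{m-k}\le\frac pq .\qquad∎$$

## Appendix B: The Accelerated Mode

Let $\xi^t=\hat y^t-\frac1m\sum_iy_i^t$ and $D=\|X^0\|$. Solving the recursion gives
$$z^t=Q_tz^0+\rho^2Q_{t-1}z^{-1}+(1-\rho^2)\sum_{j<t}Q_{t-1-j}\xi^j .$$
By Lemma 2,
$$|y_i^t|\le a|z^t|,\qquad|z^t|\le2A(t+1)\rho^tD+A\sum_{j<t}(t-j)\rho^{t-1-j}|\xi^j|.\tag{7}$$

The next lemma uses only (7) with $A\ge1$, the bound $|Y_i^0|\le D$, and the fact that $z^t$ and $y_i^t$ are determined by the losses before round $t$.

**Lemma 4.** *Let $r\in(\rho,1)$, $\gamma\in(0,1]$ and $\theta\in[\gamma/2,1]$, with $p^\theta<r^\gamma$. Put*
$$G=\frac{A}{(1-(\rho/r)^\gamma)^2},\qquad K=\frac{2\chi G\,m^\theta}{1-p^\theta r^{-\gamma}}\Big(\frac{\nu a}{mr^2}\Big)^\gamma .$$
*If $K\le1/2$, then $\sum_{t\ge0}r^{-\gamma t}\,\mathbb E|z^t|^\gamma\le(4G+a^{-\gamma})D^\gamma$.*

*Proof.* Set $\eta_t=a|z^t|$ for $t\ge0$ and $\eta_{-1}=D$. Regard the initial table as sent in round $-1$.

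Fix a packet index $b$. For $1\le j\le t+1$, let $n_j$ count the clients whose $b$-th packet was lost in all of the rounds $t-j+1,\dots,t-1$. Then $n_j\sim\mathrm{Bin}(m,p^{j-1})$. Crucially, $n_j$ is independent of $\eta_{t-j}$, which depends only on earlier rounds.

At most $n_j$ clients have a stored $b$-th packet dating from round $t-j$. Hence
$$\Big(\sum_i|\Pi_b(y_i^t-Y_i^t)|^2\Big)^{1/2}\le|\Pi_b|\Big(\sqrt m\,\eta_t+\sum_{j=1}^{t+1}\sqrt{n_j}\,\eta_{t-j}\Big).$$
Since $n_j$ is an integer and $\gamma/2\le\theta\le1$, we have $\mathbb En_j^{\gamma/2}\le\mathbb En_j^\theta\le(mp^{j-1})^\theta$.

Apply Lemma 3 to $\Pi_b\xi^t$ conditionally on the past. Then use Jensen's inequality, subadditivity of $x\mapsto x^\gamma$, and the independence just noted. Summing over $b$, with $\sum_b|\Pi_b|^\gamma\le\chi$, gives
$$\mathbb E|\xi^t|^\gamma\le\chi\Big(\frac\nu m\Big)^\gamma m^\theta\Big(\mathbb E\eta_t^\gamma+\sum_{j=1}^{t+1}p^{\theta(j-1)}\,\mathbb E\eta_{t-j}^\gamma\Big).$$

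Let $W_T=\sum_{t\le T}r^{-\gamma t}\mathbb E|z^t|^\gamma$, which is finite. Summing the geometric series yields
$$\sum_{t\le T}r^{-\gamma t}\,\mathbb E|\xi^t|^\gamma\le\chi\Big(\frac\nu m\Big)^\gamma m^\theta\,\frac{2(a/r)^\gamma W_T+D^\gamma}{1-p^\theta r^{-\gamma}}.$$
Since $\sum_{k\ge0}(A(k+1)(\rho/r)^k)^\gamma\le G$, (7) gives
$$W_T\le2GD^\gamma+Gr^{-\gamma}\sum_{t\le T}r^{-\gamma t}\,\mathbb E|\xi^t|^\gamma\le2GD^\gamma+KW_T+\frac K2(r/a)^\gamma D^\gamma .$$
Rearrange and let $T\to\infty$. ∎

The same independence gives
$$\mathbb E|Y_i^t|^\gamma\le\chi\sum_{j=1}^{t+1}p^{j-1}\,\mathbb E\eta_{t-j}^\gamma .$$
As $p\le p^\theta<r^\gamma$, Lemma 4 therefore implies (6) with $\lambda'=\log(1/r)$.

**Proof of Theorem 1(a).** Take $\gamma=1$. Then
$$K=\frac{2\chi A\nu a\,r\,m^{\theta-1}}{(r-\rho)^2(r-p^\theta)},\qquad4A\nu a\le\frac{46\,\epsilon\sqrt{p/q}}{(1-\epsilon)^{3/2}}.$$
The hypothesis on $m$ gives $K\le1/2$. Lemma 4 and (5) prove the claim with $C=\sqrt2(4G+1/a)$. ∎

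**Proof of Theorem 1(b).** Implied constants depend only on $p$ and $\epsilon_0$. Assume $c\ge1$, and choose
$$\lambda=(1-\zeta)\Lambda,\quad r=e^{-\lambda},\quad\gamma=\min\Big\{1,\frac L{2\Lambda}\Big\},\quad\theta=\max\Big\{\frac\gamma2,\frac{\gamma\lambda}L\Big\}+\frac1{\log m}.$$
Since $m\ge8$, we have $\theta\le1$. By Lemma 1, $\log m/\tau\ge L/(2+L)$. Hence $c_1\le\gamma\Lambda\le L/2$ for some $c_1=c_1(p,\epsilon_0)>0$.

The factors of $K$ satisfy the following bounds.

- $r^{-2\gamma}\le1/p$ and $(\nu a/\epsilon)^\gamma=O(1)$.
- $p^\theta r^{-\gamma}\le e^{-L/\log m}$, so $(1-p^\theta r^{-\gamma})^{-1}=O(\log m)$.
- $(\rho/r)^\gamma\le e^{-c_1\zeta}$, so $G=O(\log^2m)$.

It remains to bound $m^\theta(\epsilon/m)^\gamma$. From $\log m/L\le\tau$ and $\Lambda\tau\le\log(m/\epsilon)$ we obtain $m^{\gamma\lambda/L}\le(m/\epsilon)^{\gamma(1-\zeta)}$. The same bound holds for $m^{\gamma/2}$, because $\zeta\le1/2$. Therefore
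$$m^\theta(\epsilon/m)^\gamma\le e\,(m/\epsilon)^{-\gamma\zeta}\le e^{1-\gamma\zeta\Lambda\tau}\le e\,m^{-c_1\zeta/L}=e\,(\chi\log m)^{-cc_1/L}.$$
Thus $K=O((\chi\log m)^{3-cc_1/L})$. Since $\chi\log m\ge2$, a sufficiently large $c$ makes $K\le1/2$. Lemma 4 applies. ∎

**Proof of Proposition 1.** Use triples $z=(w,w',g)$, messages $y_i=(w'-P_ig,\ w,\ \nabla f_i(w))$, and the update $z^{t+1}=\hat y^t$. Initialize $Y_i^0=(w^0,w^0,\nabla f_i(w^0))$ and $z^0=\bar Y^0$.

In normalized coordinates, use the standard Euclidean norm on triples. Each message map is linear, with norm at most $a':=2+2B_0$. The mean map is $M(u,u',g)=(u'-\bar Pg,u,u)$, where $\bar P=\frac1m\sum_iP_i$.

A direct computation gives $M^3=(I-\bar P)M$, with $I-\bar P$ acting on each component. Put $\rho'=\max\{\sqrt{\beta_0},p\}$ and $A'=(a'/\rho')^2$. Then $\|M^k\|\le A'\rho'^k$ for all $k$.

Since $z^t=M^tz^0+\sum_{j<t}M^{t-1-j}\xi^j$, (7) holds with $a',A',\rho'$ and $D=(2+B_0)\|w^0\|$. Apply Lemma 4 with $\gamma=1$ and a fixed $\theta\in[1/2,1)$ such that $p^\theta<r$. Here $K=O(m^{\theta-1})$, which is at most $1/2$ for large $m$. ∎

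## Appendix C: The Plain Mode

**Proof of Theorem 2.** In each round, entry $i$ is replaced by $M_i\bar Y^t$ with probability $q$. Therefore
$$\mathbb E\sum_i|Y_i^{t+1}|\le(p+qa)\,\mathbb E\sum_i|Y_i^t| .$$
This proves (6) with $\gamma=1$ for the second exponent.

For the first exponent, note that $a<1$, so $\|X^t\|$ is nonincreasing. Put $D=\|X^0\|$. We claim that at all times after phase $k\ge1$:

- every entry has norm at most $a^{k-1}D$;
- the entry of the client excused in phase $k+1$, if there is one, has norm at most $a^kD$.

After phase 1 every entry has been overwritten. The claim therefore holds for $k=1$, and from then on $Y_j$ lies in the range of $M_j$ for every $j$.

Assume the claim for $k$. Entries written in phase $k+1$ have norm at most $a^kD$, and so does the excused entry. This proves the first assertion for $k+1$.

Now suppose the last set of phase $k+1$ is $\{j\}$. Just before its final round, all entries other than $Y_j$ have norm at most $a^kD$. Since $M_jY_j=0$ by Lemma 2, the new entry of $j$ has norm at most $a^{k+1}D$. Later overwrites obey the same bound. This completes the induction, and so
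$$\|X^t\|\le a^{N(t)-1}\|X^0\|.$$

Let $\lambda'<\log(1/a)/\tau$. By Lemma 1 and bounded convergence, some $t_0$ satisfies $\log(1/a)\,\mathbb E[N(t_0)-1]>\lambda't_0$. Differentiating at $\gamma=0$ shows that
$$\mathbb E\,a^{\gamma(N(t_0)-1)}\le e^{-\gamma\lambda't_0}$$
for some $\gamma\in(0,1]$. The initial state was arbitrary, so we can iterate over independent blocks of $t_0$ rounds. Monotonicity covers the intermediate times, and (6) follows.

Finally let $\epsilon\le1/4$, and put $\ell=\log(1/a)$. Then $a\le8\epsilon/3\le2/3$, and
$$\log(1/\epsilon)\le\log(1/\rho)\le\log(2/\epsilon)\le6\ell .$$
If $p\le2/3$, put $x=\max\{p,a\}$. Then $p+qa\le x(2-x)\le x^{1/4}$. If $p>2/3$, then $\log(1/(p+qa))\ge q/3\ge2L/9$. In both cases $\log(1/(p+qa))\ge\min\{\ell,L\}/5$. Using $\log m/\tau\le L$,
$$\Lambda\le\frac{\log(1/\epsilon)}\tau+\min\Big\{\log\frac1\rho,L\Big\}\le\frac{6\ell}\tau+6\min\{\ell,L\}\le36\lambda_{\rm pl}.\qquad∎$$

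## Appendix D: General Objectives

**Proof of Theorem 3.** Write $\omega=\omega(h)$, assume $\omega\le(1-\epsilon)/2$, and set $h'=\epsilon(1-\epsilon)h/5$.

Let $z=(u,g)$ satisfy $|z|\le h'$. Then $\|u\|\le|z|/\epsilon\le h$ and $\|g\|\le2|z|/\epsilon$. Consequently
$$\|[\nabla^2f_i(u)]^{-1}\|\le\frac2{1-\epsilon},\qquad\|[\nabla^2f_i(u)]^{-1}-H_i^{-1}\|\le\frac{2\omega}{(1-\epsilon)^2}.$$
The local point satisfies $\|x_i\|\le5|z|/(\epsilon(1-\epsilon))\le h$, so $\|\nabla f_i(x_i)-H_ix_i\|\le\omega\|x_i\|$. Each message therefore equals $M_iz+O(\omega|z|)$.

The server update is linear in the state and the messages. Hence, whenever $\|X^t\|\le h'$,
$$X^{t+1}=\mathcal L_tX^t+R_t(X^t),\qquad\|R_t(X)\|\le C_1\omega\|X\| .$$
Here $\mathcal L_t$ is the update for the quadratic problem with Hessians $H_i$, and $C_1$ depends only on $\epsilon$ and $\chi$. Both $\mathcal L_t$ and $R_t$ depend only on the losses in round $t$.

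Define $\tilde X^t$ by the same recursion from $X^0$, but with $R_t(X)$ replaced by zero when $\|X\|>h'$. Fix $\lambda''$ between $\lambda'$ and the stated exponent. Let $C,\gamma$ be given by (6) for $\lambda''$, and put $\varrho=e^{-\gamma\lambda''}$.

The remainder created in round $j$ is independent of $\mathcal L_{j+1},\mathcal L_{j+2},\dots$, so (6) applies to it conditionally. With $e_t=\mathbb E\|\tilde X^t\|^\gamma$ and $\eta=C(C_1\omega)^\gamma$, this gives
$$e_t\le C\varrho^te_0+\eta\sum_{j<t}\varrho^{t-1-j}e_j .$$
By induction, $e_t\le C(\varrho+\eta)^te_0$.

Choose $c_0$ so that $\varrho+C(C_1c_0)^\gamma<e^{-\gamma\lambda'}$. Initialization gives $\|X^0\|\le\sqrt2\|w^0\|$. Summing over $t$ and applying Markov's inequality shows that, with probability at least $1-\delta$,
$$\|\tilde X^t\|\le(C_2/\delta)^{1/\gamma}e^{-\lambda't}\|w^0\|\quad\text{for all }t .$$
If the constant in the theorem is large enough, the hypothesis on $w^0$ makes the right side at most $h'$. On this event $\tilde X^t=X^t$ for all $t$, and $\|w^t\|\le\|X^t\|/\epsilon$ gives (4). ∎

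## Appendix E: The Lower Bound

We use the following transportation inequality. For $n\ge3$, any probability measure $\mu$ on $SO(n)$ has a coupling $(U,\tilde U)$ with Haar measure such that
$$\mathbb E\|U-\tilde U\|_F^2\le\frac{8}{n-2}\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar}).\tag{8}$$
This is the theorem of Otto and Villani (2000), applied to $SO(n)$ with the Hilbert–Schmidt metric, whose Ricci curvature is $(n-2)/4$ (Meckes 2019, Chapter 5).

In this appendix, rounds are numbered from 1.

**Lemma 5.** *Let $U_1,\dots,U_k$ be independent Haar matrices in $SO(n)$. Player $i_l$ alone holds $U_l$, and $i_l\ne i_{l+1}$. Consider a deterministic $T$-round protocol with a fixed delivery schedule and at most $e^B$ possible transcripts. Each message depends only on its sender's matrices and on the messages delivered in earlier rounds.*

*Set $t_0=0$, and let $t_l$ be the first round after $t_{l-1}$ in which player $i_l$ is heard. Suppose $t_k>T$. Then, for any fixed unit vector $v_0$ and any unit vector $\hat v$ computed from the transcript,*
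$$\mathbb E\langle\hat v,U_k\cdots U_1v_0\rangle^2\le\frac{3k}n\Big(1+\frac{16(B+\log n)}{n-2}\Big)^{k-1}.$$

*Proof.* Regard all players as being heard, with empty messages, after round $T$. Put $v_l=U_lv_{l-1}$. Let $\mathcal F_l$ be generated by $U_1,\dots,U_{l-1}$ and the messages delivered before round $t_l$. Define
$$\Sigma_l=\mathbb E[v_lv_l^\top\mid\mathcal F_l].$$
Player $i_1$ is not heard before round $t_1$, so $\Sigma_1=I/n$.

Let $\mathcal G$ be generated by $\mathcal F_l$ and any messages of player $i_{l+1}$ delivered in round $t_l$. Fix $U_1,\dots,U_{l-1}$. The set of remaining matrices that produce a given partial transcript is a product set over the players. So the players' inputs are independent given $\mathcal F_l$, and also given $\mathcal G$. This has two consequences.

- The vector $v_l$ has the same law given $\mathcal G$ as given $\mathcal F_l$. Indeed, the extra messages restrict only the input of $i_{l+1}\ne i_l$.
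- The law $\mu$ of $U_{l+1}$ given $\mathcal G$ is also its law given $\mathcal F_{l+1}$. Indeed, $i_{l+1}$ is not heard strictly between rounds $t_l$ and $t_{l+1}$. The additional information is therefore a function of $\mathcal G$ and the other players' inputs.

The density of $\mu$ with respect to Haar measure is at most the reciprocal of the probability of the observed partial transcript, given $U_1,\dots,U_{l-1}$. There are at most $e^B$ partial transcripts. Hence, outside a $\mathcal G$-measurable event of probability at most $1/n$,
$$\mathrm{KL}(\mu\,\|\,\mathrm{Haar})\le B+\log n .$$

Fix a value of $\mathcal G$ outside that event. Take the coupling in (8), and let $\Gamma=\mathbb E(U-\tilde U)^\top(U-\tilde U)$. For fixed unit vectors $x$ and $v$,
$$\mathbb E\langle x,Uv\rangle^2\le2\,\mathbb E\langle x,\tilde Uv\rangle^2+2\,\mathbb E\|(U-\tilde U)v\|^2=\frac2n+2v^\top\Gamma v .$$
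Thus $\|\Sigma_{l+1}\|\le2/n+2v_l^\top\Gamma v_l$. Averaging over $v_l$ gives
$$\mathbb E[\|\Sigma_{l+1}\|\mid\mathcal G]\le\frac2n+2\,\mathrm{tr}(\Gamma)\,\|\Sigma_l\| .$$
On the exceptional event we use $\|\Sigma_{l+1}\|\le1$. Altogether,
$$\mathbb E\|\Sigma_{l+1}\|\le\frac3n+\frac{16(B+\log n)}{n-2}\,\mathbb E\|\Sigma_l\| .$$
Since $t_k>T$, the vector $\hat v$ is $\mathcal F_k$-measurable. The expectation in the lemma is therefore at most $\mathbb E\|\Sigma_k\|$, and iterating the recursion finishes the proof. ∎

**Proof of Theorem 4.**

*A family of instances.* Partition the clients into groups, where group $i$ contains a fraction $\pi_i$ of them. Take a finite rooted tree with vertex set $V$. Label its edges by groups, so that adjacent edges have different labels.

Give each vertex a block of $n=\lfloor d/|V|\rfloor$ coordinates. Give each edge an independent Haar matrix $U\in SO(n)$. Let $J_i$ be the symmetric matrix with block $U$ in position (child, parent), and $U^\top$ in the transposed position, for each edge labelled $i$. All its other entries are zero. These edges form a matching, so $\|J_i\|\le1$.

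For a parameter $\varphi\in(0,\epsilon]$, each client in group $i$ receives the function
$$\tfrac12w^\top H_iw-e^\top w,\qquad H_i=I-\varphi J_i .$$
Here $e$ is a fixed unit vector supported on the root block, where it equals $v_0$.

Every $H_i$ has spectrum in $[1-\varphi,1+\varphi]$. Hence
$$\Big(\pi_i+(1-\pi_i)\frac{1-\varphi}{1+\varphi}\Big)H_i\preceq H\preceq\Big(\pi_i+(1-\pi_i)\frac{1+\varphi}{1-\varphi}\Big)H_i .$$
Assumption 2 therefore holds provided that
$$\frac{2\varphi(1-\pi_i)}{1-\varphi|2\pi_i-1|}\le\epsilon\quad\text{for all }i.\tag{9}$$
The instance is then bounded for large $d$.

Expand $w^*=H^{-1}e$ as a Neumann series. Consider a vertex $x$ whose path from the root carries the matrices $U_1,\dots,U_k$. Backtracking steps cancel, so
$$w_x^*=c_xU_k\cdots U_1v_0 .$$
The scalar $c_x$ is the total weight of all walks from the root to $x$, where an edge labelled $i$ has weight $\varphi\pi_i$.

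*An unreached vertex forces an error.* Condition on the loss pattern and the protocol's randomness, and treat each group as one player. Suppose the path to $x$ has length $k\le T+1$ and satisfies $t_k>T$. Condition also on all matrices off this path.

Lemma 5 applies with $B=n^{1+o(1)}$, because $m$, $T$ and $|V|$ are fixed. Its bound tends to zero as $d\to\infty$, uniformly over the conditioning. Apply it to the direction of $\hat w_x$, chosen arbitrarily if $\hat w_x=0$. By Markov's inequality, $\|\hat w_x-w_x^*\|\ge c_x/2$ with probability at least $1-\delta$ for large $d$.

Since $H\succeq(1-\epsilon)I$ and $\|w^*\|_H^2=e^\top H^{-1}e\le1/(1-\epsilon)$, on this event
$$\frac{\|\hat w-w^*\|_H}{\|w^*\|_H}\ge\frac{1-\epsilon}2\,c_x.\tag{10}$$
The vertex $x$ may depend on the loss pattern, but the distribution of the instance does not. By averaging, some fixed instance satisfies (10) with probability at least $1-\delta$. It remains to choose the tree and the vertex.

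*Part (a).* Use two groups whose sizes differ by at most one, and a path with alternating labels. Take $\varphi=\epsilon$ for even $m$, and $\varphi=\epsilon(m-1)/(m+1)$ for odd $m$. Then (9) holds, and every edge has weight at least $\epsilon_m/2$.

On the half-line with all weights $\epsilon_m/2$, the walk sum at depth $k$ is $(1+\rho(\epsilon_m)^2)\rho(\epsilon_m)^k$. This is checked by substitution into the tridiagonal system. By monotone convergence, a sufficiently long finite path has $c_x\ge\rho(\epsilon_m)^{T+1}$ at depth $T+1$. Since $t_l\ge l$, this vertex satisfies $t_{T+1}>T$.

*Part (b).* Make each client its own group, and take $\varphi=\epsilon/3$, which satisfies (9). The vertices are the words of length at most $T+1$ over $\{1,\dots,m\}$ with no two equal consecutive letters. The edge that appends the letter $i$ has label $i$. At depth $k$ we have $c_x\ge(\epsilon/(3m))^k$.

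Put $k=N(T)+1$, and let $F_l$ be the last set of phase $l$. Choose any $i_k\in F_k$. Working backwards, choose $i_l\in F_l\setminus\{i_{l+1}\}$. This is possible if $|F_l|\ge2$. If $F_l$ is a single client, that client is excused in phase $l+1$, so it differs from $i_{l+1}$.

For the word $x=i_1\cdots i_k$, induction shows that $t_l$ is the final round of phase $l$. Hence $t_k>T$, and (10) gives the claim. ∎

**Proof of Corollary 1.** Theorem 4 with $\delta=1/4$, together with Lemma 1, gives
$$\Lambda^*\le\min\Big\{\log\frac1{\rho(\epsilon_m)},\ \frac{\log(3m/\epsilon)}\tau\Big\}.\tag{11}$$

Conversely, every exponent attained by MEM-New is at most $\Lambda^*$. Initialization takes a number of rounds independent of $T$ with probability at least $0.9$, so only rounding needs checking. For a fixed loss pattern, one round on a bounded instance is an affine map with coefficients of size $d^{O(1)}$. Over $T$ rounds, all transmitted numbers and the amplification of rounding errors are therefore at most $d^{O(T)}$. Also $\|w^*\|_H\ge d^{-1/2}$. So $O(T\log d)$ bits per number make the relative rounding error negligible, and the messages have $d^{1+o(1)}$ bits.

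(a) We have $\log(3m/\epsilon)\sim\log(m/\epsilon)$. The derivative of $\log\rho$ with respect to $\log\epsilon$ is $(1-\epsilon^2)^{-1/2}$, so
$$\log(1/\rho(\epsilon_m))=\log(1/\rho)+O(1/m).$$
Since $m\log(1/\rho)\to\infty$, (11) gives $\Lambda^*\le(1+o(1))\Lambda$.

For the reverse inequality there are two cases.

- If $m\ge\log(1/\epsilon)$, then $m\to\infty$, and Theorem 1(b) applies with $\chi=1$.
- If $m<\log(1/\epsilon)$, then $\epsilon\to0$ and $\log(1/a)\sim\log(m/\epsilon)$, so Theorem 2 applies.

The two displayed limits follow from (3), using $\tau\sim\log m/L$ for the first and $\tau\ge1$ for the second.

(b) The lower bound is Theorem 2. For $\epsilon\le1/4$ we have $\log(3m/\epsilon)\le2\log(m/\epsilon)$. Since $\epsilon_m\ge\epsilon/3$, we also have
$$\log(1/\rho(\epsilon_m))\le\log(6/\epsilon)\le2\log(1/\rho).$$
Substituting these into (11) gives $\Lambda^*\le2\Lambda$. ∎
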